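\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Coro}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\LARGE Minimax estimation in the high-dimensional\\[4pt] censored linear model}\\[1cm]
\textit{Optimal error bounds, and the sample size they require, for an unbounded parameter set}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A response that is recorded only above a known level leads to the censored linear model. For $p\ge n$ bounded covariates, $s$ of which are active, \cite{MvdG} bounded the excess risk and the $l_1$-error of a penalised version of Powell's estimator. Their bounds grow with the size of the parameter set, and they are inversely proportional to the product $C_2\phi_0^2$ of a censoring constant and a compatibility constant.

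We construct an estimator from weighted sign tests. It needs no bound on the parameter, and the errors may be heteroscedastic and have no moments. Its excess risk is of order $s\log(ep/s)/n$, free of $C_2$ and $\phi_0$, and its $l_1$-error is of order $s\sqrt{\log(ep/s)/(nC_2\phi_0^2)}$. Both orders are minimax optimal. They hold once $n\gtrsim\Gamma\log\Gamma\log p$, where $\Gamma\asymp s/(C_2\phi_0^2)$. If $\log\Gamma\asymp\log s$ and $\log(p/s)\asymp\log p$, this sample size is optimal too: below a small multiple of it, the worst-case error of every estimator is infinite.
\end{abstract}

\section{Introduction}

Detection limits and reporting thresholds produce responses which are only known to lie below some level. If the latent response is linear in the covariates and the error has median zero, the median of the recorded response is the maximum of the linear predictor and the censoring level. \cite{Powell} fitted this function by least absolute deviations.

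\cite{MvdG} treated the case $p\gg n$ by adding an $l_1$-penalty. For their estimator $\hat\beta^{CL}$, with the smallest penalty they allow, they proved that with probability at least $1-1/p$
\begin{equation}\label{old}
\cE(f_{\hat\beta^{CL}})\le C'\,\frac{K_X^2\,s\log p}{C_2\phi_0^2\,n},\qquad
\|\hat\beta^{CL}-\beta^0\|_1\le C'\,\frac{K_X\,s}{C_2\phi_0^2}\sqrt{\frac{\log p}{n}} .
\end{equation}
Here $\cE$ is the excess risk and $K_X$ bounds the covariates. The constants $C_2$ and $\phi_0^2$ are recalled in \eqref{oldcond} below. The factor $C'$ depends on the error law and on a bound $K_0$ for $|x_i(\beta-\beta^0)|$ over the whole parameter set. If that set contains the origin, then $K_0\ge\max_i|x_i\beta^0|$, which usually grows with $s$.

\cite{BG} built confidence intervals on this estimator, keeping the boundedness, censoring and compatibility conditions. For Gaussian errors, \cite{JZ} and \cite{YZL} obtained the $l_2$-rate $\sqrt{s\log p/n}$ from the Tobit likelihood. \cite{PX} used a convex pairwise criterion for errors independent of the covariates. \cite{HPTZ} treated random censoring when a whole range of quantiles is linear. Without censoring, a sparsity constraint is known to remove the compatibility constant from the prediction error of least squares \citep{RWY}. Quantile regression under such a constraint was studied by \cite{CL}. For quantile losses, large values of $x(\beta-\beta^0)$ are commonly controlled by an extra assumption, such as the restricted nonlinearity condition of \cite{BC}.

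In this paper we find the optimal form of \eqref{old}. We remove $K_0$ from both bounds and $K_X^2/(C_2\phi_0^2)$ from the first. In the second, $K_X/(C_2\phi_0^2)$ becomes $1/\sqrt{C_2\phi_0^2}$. In both, $\log p$ becomes $\log(ep/s)$. We also determine how many observations are needed for bounds that do not depend on the size of $\beta^0$. When the constants are fixed and $\log(p/s)\asymp\log p$, the answer is $s\log s\log p$. The estimator $\hat\beta^{CL}$, with the prescribed penalty, has no such bound when $n\le s^2\log p$. Our results are statistical: we do not give an efficient algorithm for the new estimator.

We use several existing ideas. Estimation by pairwise tests follows \cite{Birge} and \cite{LM}, and our sign statistics are relatives of regression depth \citep{RH}. Minimising the $l_1$-norm over a confidence set is the principle of the Dantzig selector \citep{CT}. Our main lemma is a version for censored predictors of an inequality behind the restricted isometry property \citep{RV}. Its decomposition into levels comes from \cite{Bourgain}, \cite{HR} and \cite{BDJR}, and the covering by multiplicative updates from \cite{Zhang}. The idea of saving a logarithm by entropic descent is taken from \cite{BIK}. The lower bound on the sample size uses the subspaces with which \cite{BLLMR} obstructed uniform sparse recovery.

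Section \ref{Sec_Model} introduces the model, the estimator and the conditions. The results are stated in Section \ref{Sec_Res}, and the upper bounds are proved in Section \ref{Sec_Proof}. Section \ref{Sec_Lower} contains the designs that give the lower bounds.

\section{Model description and notation}\label{Sec_Model}

Let $(x_i,c_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $(x,c,\varepsilon)\in\R^p\times\R\times\R$, where $x$ is a row vector. We observe $x_i$, $c_i$ and
\[
y_i=\max\{c_i,\;x_i\beta^0+\varepsilon_i\}.
\]
The case $c\equiv0$ is the \textbf{zero-censored model}. The vector $\beta^0$ lies in a known closed set $\cB$, which may be all of $\R^p$. For the upper bounds we assume $3\le n\le p\le e^n$. A model with $p<n$ is covered by adding zero columns.

Let $f_\beta(x,c):=x\beta\vee c$, and let $s_\beta$ be the number of non-zero entries of $\beta$. The estimator of \cite{MvdG} is
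\[
\hat\beta^{CL}:=\argmin_{\beta\in\cB}\Big\{\frac1n\sum_{i=1}^n|y_i-f_\beta(x_i,c_i)|+\lambda\|\beta\|_1\Big\}.
\]

We instead compare a candidate $\beta$ with each challenger $\gamma$. Put $g_i:=f_\gamma(x_i,c_i)-f_\beta(x_i,c_i)$ and $|g|_2:=(\sum_i g_i^2)^{1/2}$. Observation $i$ casts the vote
\[
\zeta_i(\beta,\gamma):=\begin{cases}+1&\text{if } g_i\,\big(y_i-f_\beta(x_i,c_i)\big)>0,\\-1&\text{otherwise.}\end{cases}
\]
The votes are added with two different weights:
\[
T_1(\beta,\gamma):=\sum_{i=1}^n|g_i|\,\zeta_i(\beta,\gamma),\qquad
T_2(\beta,\gamma):=\sum_{i=1}^n g_i^2\,\zeta_i(\beta,\gamma).
\]
Write
\[
L:=\log p,\qquad \ell:=\log(en/L),\qquad D_k:=k\log(ep/k),
\]
and note that $\ell\ge1$ and $1\le L\le D_1\le\dots\le D_p$. Let $A$ be a numerical constant, and let $K_X$ be as in Condition \ref{Cdesign}. For $1\le k\le p$, define $\cA_k$ as the set of $\beta\in\cB$ with $s_\beta\le k$ such that, for all $\gamma\in\cB$,
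\begin{align}
T_1(\beta,\gamma)&\le A\min\Big\{\sqrt{D_{k\vee s_\gamma}}\,|g|_2,\ \sqrt{nL}\,K_X\|\gamma-\beta\|_1\Big\},\label{test1}\\
T_2(\beta,\gamma)&\le A\sqrt{\ell L}\,K_X\|\gamma-\beta\|_1\,|g|_2 .\label{test2}
\end{align}
These sets increase with $k$. They are closed, because $T_1$ and $T_2$ are lower semicontinuous in $\beta$. Our estimator is any
\[
\hat\beta_k\in\argmin_{\beta\in\cA_k}\|\beta\|_1 ,
\]
with $\hat\beta_k:=0$ if $\cA_k$ is empty.

The first test detects small errors spread over many observations. The second detects large errors on few observations, and it takes the place of a bound on $\cB$. Neither test uses the error law or the constants $C_2$ and $\phi_0$.

\subsection*{Notation}

We write $f_0:=f_{\beta^0}$ and $\|f\|^2:=\E f(x,c)^2$. The support of $\beta^0$ is $S$, and $s:=|S|\vee1$. The excess risk is
\[
\cE(f):=\E\big[\,|y-f(x,c)|-|y-f_0(x,c)|\,\big].
\]
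The letter $C$ without an index denotes a positive numerical constant, which may change from line to line.

\subsection*{Model assumptions}

\begin{condition}[Design]\label{Cdesign}
Almost surely, $\max_{i,j}|x_{ij}|\le K_X$.
\end{condition}

\begin{condition}[Errors]\label{Cerror}
There are $\sigma>0$ and $q\in(0,1]$ such that, almost surely, for all $0<u\le\sigma$,
\[
\min\big\{P(\varepsilon<u\mid x,c),\ P(\varepsilon>-u\mid x,c)\big\}\ \ge\ \frac12+\frac{qu}{2\sigma}.
\]
We put $\bs:=\sigma/q$.
\end{condition}

This holds if the conditional median is zero and the conditional density is at least $1/(2\bs)$ on $[-\sigma,\sigma]$. It remains true when $\sigma$ is increased. An error that is independent of $(x,c)$, with median zero and a density that is continuous and positive at zero, satisfies it with $q=1/2$ and some $\sigma$.

\begin{condition}[Censoring and compatibility]\label{Cgamma}
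There is $\Gamma\ge1$ such that, for all $\beta\in\cB$ with $\|\beta\|_1\le\|\beta^0\|_1$,
\[
K_X^2\|\beta-\beta^0\|_1^2\le\Gamma\,\|f_\beta-f_0\|^2 .
\]
\end{condition}

With $\Delta=\beta-\beta^0$, the censoring and compatibility conditions of \cite{MvdG} read
\begin{equation}\label{oldcond}
\|f_\beta-f_0\|^2\ge C_2\,\E(x\Delta)^2,\qquad
\phi_0^2\|\Delta_S\|_1^2\le s\,\E(x\Delta)^2
\end{equation}
whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$. Since $\|\beta\|_1\le\|\beta^0\|_1$ forces $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$, they imply Condition \ref{Cgamma} with
\begin{equation}\label{Gamma}
\Gamma=1\vee\frac{4K_X^2\,s}{C_2\phi_0^2}.
\end{equation}

\section{Results}\label{Sec_Res}

\begin{theorem}\label{main}
There are numerical constants $A$, $C_0$ and $C$ with the following property. Assume Conditions \ref{Cdesign}--\ref{Cgamma} and
\begin{equation}\label{size}
n\ \ge\ C_0\,\frac{\Gamma}{q^2}\,\log\Big(\frac{e\Gamma}{q^2}\Big)\log p .
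\end{equation}
Then with probability at least $1-1/p$, for all $s\le k\le p$ and with $D:=\min\{k\log(ep/k),\,\Gamma\log p\}$,
\begin{equation}\label{pred}
\cE(f_{\hat\beta_k})\le C\bs\,\frac Dn,\qquad
\|f_{\hat\beta_k}-f_0\|^2\le C\bs^2\,\frac Dn
\end{equation}
and
\begin{equation}\label{est}
\|\hat\beta_k-\beta^0\|_1\le\frac{C\bs}{K_X}\sqrt{\frac{\Gamma D}{n}} .
\end{equation}
In the \emph{bounded case}, where $|f_\beta-f_0|\le\sigma$ almost surely for all $\beta\in\cB$, assumption \eqref{size} is not needed. In that case \eqref{pred} holds with $D=k\log(ep/k)$ even without Condition \ref{Cgamma}.
\end{theorem}

\begin{remark}[Comparison]
Assume \eqref{oldcond}, and let $k\ge s$ be of the order of $s$. The theorem gives
\begin{equation}\label{new}
\cE(f_{\hat\beta_k})\lesssim\bs\,\frac{s\log(ep/s)}{n},\qquad
\|\hat\beta_k-\beta^0\|_1\lesssim\frac{\bs\,s}{\sqrt{C_2\phi_0^2}}\sqrt{\frac{\log(ep/s)}{n}} .
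\end{equation}
The choice $k=p$ uses no information about $s$. It gives \eqref{old} with $C\bs$ in place of $C'$. Finally, the assumptions of \cite{MvdG} put us in the bounded case once $\sigma$ is replaced by $\sigma\vee K_0$. Under those assumptions, \eqref{new} therefore holds without \eqref{size}.
\end{remark}

\begin{remark}[Asymptotics]
Fix $K_X$, $\phi_0$, $\sigma$ and $q$, and let $p$ be a power of $n$. If $C_2$ is fixed, \eqref{size} allows $s$ to be a small multiple of $n/\log^2n$, however large the coefficients are. For an example with heavy censoring, take $s=n^{1/4}$ and $C_2=n^{-1/3}$. Up to logarithms, and even for fixed $K_0$, the bounds \eqref{old} are $n^{-5/12}$ and $n^{1/12}$. The bounds \eqref{new} are $n^{-3/4}$ and $n^{-1/12}$.
\end{remark}

We next show that \eqref{new} and \eqref{size} are sharp. Fix $2\le s\le p/2^{10}$, $C_2,q\in(0,1/2]$, $\phi_0\in(0,1]$ and $\sigma>0$. Let $\mathcal M$ be the class of models in which $|x_{ij}|=1$, $s_{\beta^0}\le s$, and \eqref{oldcond} and Condition \ref{Cerror} hold, and in which $\varepsilon$ is independent of $(x,c)$ and has a smooth symmetric density.

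\begin{theorem}\label{lower}
There is a numerical constant $\eta>0$ such that the following holds for every estimator $\check\beta$.
\begin{enumerate}
\item[(a)] Let $n\ge D_s/(C_2\phi_0^2)$. Each of the inequalities
\[
\cE(f_{\check\beta})\ge\eta\bs\frac{D_s}{n},\quad
\|f_{\check\beta}-f_0\|^2\ge\eta\bs^2\frac{D_s}{n},\quad
\|\check\beta-\beta^0\|_1\ge\eta\bs\sqrt{\frac{sD_s}{nC_2\phi_0^2}}
\]
holds with probability at least $1/2$ in some model of $\mathcal M$.
\item[(b)] Let
\[
n\le\eta\,\frac{s}{q^2C_2\phi_0^2}\,\log s\,\log(p/s).
\]
For every $B<\infty$, each of these three errors exceeds $B$ with probability at least $1/2$ in some model of $\mathcal M$.
\end{enumerate}
\end{theorem}

\begin{remark}[The critical sample size]
Suppose that $q^2C_2\phi_0^2\ge s^{-a}$ and $p\ge s^{1+1/a}$ for some $a>0$. By \eqref{Gamma}, the sample sizes in \eqref{size} and in part (b) agree up to a factor depending only on $a$. Within this factor the minimax error drops from infinity to \eqref{new}. Outside this range of parameters a logarithmic gap remains in the sample size, though not in the error bounds.
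\end{remark}

For prediction, the choice of $k$ can be left to the data, provided a valid $q$ is known. Call $\beta$ \emph{stable} if, with $g$ as in Section \ref{Sec_Model},
\[
A'q^{-2}\,\ell L\,K_X^2\|\gamma-\beta\|_1^2\le|g|_2^2\qquad\text{for all }\gamma\in\cB\text{ with }\|\gamma\|_1\le\|\beta\|_1 .
\]
Take the smallest $k$ for which $\cA_k$ contains a stable point, and let $\tilde\beta$ be such a point. Put $\tilde\beta:=0$ if there is none.

\begin{theorem}\label{adaptive}
For suitable numerical constants $A$, $A'$ and $C_0$, Conditions \ref{Cdesign}--\ref{Cgamma} and \eqref{size} imply that, with probability at least $1-1/p$,
\[
\cE(f_{\tilde\beta})\le C\bs\,\frac{s\log(ep/s)}n,\qquad
\|f_{\tilde\beta}-f_0\|^2\le C\bs^2\,\frac{s\log(ep/s)}n .
\]
\end{theorem}

In the zero-censored model with a symmetric design, $\tilde\beta$ also estimates the coefficients at the rate \eqref{new}, without knowledge of $s$ or $\sigma$.

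\begin{Coro}
Let $c\equiv0$, let $x$ and $-x$ have the same law, and let the smallest eigenvalue of $\E x^Tx$ be $\phi_0^2>0$. Assume Conditions \ref{Cdesign} and \ref{Cerror}, and \eqref{size} with $\Gamma=16K_X^2s/\phi_0^2$. Then with probability at least $1-1/p$ the bounds of Theorem \ref{adaptive} hold, and
\[
\frac{\|\tilde\beta-\beta^0\|_1}{\sqrt{2s}}\le\|\tilde\beta-\beta^0\|_2\le\frac{C\bs}{\phi_0}\sqrt{\frac{s\log(ep/s)}{n}} .
\]
\end{Coro}

Indeed, $(a_+-b_+)^2+(a_--b_-)^2\ge(a-b)^2/2$ for all real $a,b$. By symmetry, $\|f_\beta-f_0\|^2\ge\phi_0^2\|\beta-\beta^0\|_2^2/4$ for all $\beta$. This gives Condition \ref{Cgamma} and the $l_2$-bound. The $l_1$-bound uses $s_{\tilde\beta}\le s$, which is shown in the proof of Theorem \ref{adaptive}.

\section{Proofs}\label{Sec_Proof}

\subsubsection*{Preliminary remarks and lemmas}

After rescaling $x$ and $\beta$ we may take $K_X=1$. For a given $\beta$ write
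\[
\Delta:=\beta-\beta^0,\qquad M:=\|\Delta\|_1,\qquad d_i:=(f_\beta-f_0)(x_i,c_i),\qquad H:=\ell LM^2,
\]
\[
W_k:=\min\big\{\sqrt{D_k}\,|d|_2,\ \sqrt{nL}\,M\big\},\qquad
U_k:=\min\big\{\bs^2D_k,\ \bs\sqrt{nL}\,M\big\}+\bs^2 .
\]
For all $0<a\le1$ we have
\begin{equation}\label{young}
\bs(W_k+\bs)\le a|d|_2^2+U_k/a .
\end{equation}

A \emph{ramp} is a function $\chi(u)=\int_0^u\ind\{z\in\mathcal J\}\,dz$, where $\mathcal J$ is an interval. Then $d_i=\chi_i(x_i\Delta)$ for the ramp with interval $(c_i-x_i\beta^0,\infty)$. If $\chi$ is a ramp and $t\ge0$, then $(\chi-t)_+$ and $(-\chi-t)_+$ are absolute values of ramps.

In Lemmas \ref{linear} and \ref{quadratic} the pairs $(x_i,c_i)$ are held fixed.

\begin{lemma}[Concentration]\label{conc}
Let $\varphi_1,\dots,\varphi_n$ be independent random $1$-Lipschitz functions with $\varphi_i(0)=0$. For a bounded set $T\subset\R^n$ put $r(T):=\sup_T|t|_2$ and $w(T):=\E\sup_T\langle G,t\rangle$, where $G$ is standard Gaussian. For $u>0$, with probability at least $1-2e^{-u}$,
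\[
\sup_{t\in T}\Big|\sum_i\big(\varphi_i(t_i)-\E\varphi_i(t_i)\big)\Big|\le4\big(w(T)+r(T)\sqrt u\big).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the supremum without absolute values, and let $\omega_i$ be independent random signs. The contraction principle \citep[proof of Theorem 4.12]{LT} states that
$\E\Phi(\sup_T\sum\omega_i\varphi_i(t_i))\le\E\Phi(\sup_T\sum\omega_it_i)$
for convex increasing $\Phi$ and fixed $1$-Lipschitz $\varphi_i$ vanishing at zero. We apply symmetrisation, contraction, Jensen's inequality and Gaussian concentration, in this order. For $\theta>0$,
\[
\E e^{\theta Z}\le\E e^{2\theta\sup_T\langle\omega,t\rangle}
\le\E e^{\sqrt{2\pi}\,\theta\sup_T\langle G,t\rangle}
\le e^{\sqrt{2\pi}\,\theta w(T)+\pi\theta^2r(T)^2}.
\]
Now use Chernoff's bound, and repeat the argument for $-\varphi_i$.
\end{proof}

The parameter set is unbounded, so there are infinitely many scales $M$. The next lemma reduces them to polynomially many.

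\begin{lemma}[Reduction of scales]\label{scales}
Given ramps $\chi_1,\dots,\chi_n$, there is a family of at most $p^3$ tuples of ramps with the following property. For every $M>0$, some member $(\tilde\chi_i)$ satisfies, for all $i$ and $|u|\le1$,
\[
|\tilde\chi_i(u)|\le|\chi_i(Mu)|/M,\qquad|\tilde\chi_i(u)-\chi_i(Mu)/M|\le2/n .
\]
\end{lemma}

\begin{proof}
On $[-1,1]$ the function $\chi_i(Mu)/M$ is a ramp. Its endpoints are those of $\chi_i$, divided by $M$ and truncated to $[-1,1]$. Round them inwards to multiples of $1/n$, and take the empty interval if they cross. The resulting ramp $\tilde\chi_i$ has both properties. Each of the $2n$ rounded endpoints is monotone in $M$ and changes at most $n$ times. Hence at most $2n^2+1\le p^3$ tuples occur.
\end{proof}

\begin{lemma}[Linear process]\label{linear}
Each of the following holds with probability at least $1-p^{-5}$, simultaneously for all $k$ and all $\beta$ with $s_\beta\le k$.
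\begin{enumerate}
\item[(a)] For independent random signs $\xi_i$, we have $|\sum_i\xi_id_i|\le CW_k$.
\item[(b)] For $\varphi_i$ as in Lemma \ref{conc} with $|\varphi_i|\le b$, we have
$|\sum_i(\varphi_i(d_i)-\E\varphi_i(d_i))|\le C(W_k+b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $e^{D_k}$ supports of size $k$. On a fixed support, the set $\{i:x_i\beta>c_i\}$ is cut out by $n$ affine half-spaces of $\R^k$. It therefore takes at most $\sum_{j\le k}\binom nj\le e^{D_k}$ values, where we used $n\le p$. Given the support and this set, $d$ is an affine function of $\beta$. So all vectors $d$ with $s_\beta\le k$ lie in a union of at most $e^{2D_k}$ subspaces of dimension at most $k+1$.

Let $T^{(k)}$ be the part of this union where $|t|_2\le D_k^{-1/2}$, and let
\[
T^{(0)}:=\{(x_i\Delta)_{i\le n}:\|\Delta\|_1\le(nL)^{-1/2}\}.
\]
Gaussian maximal inequalities give
\[
w(T^{(k)})\le\frac{\sqrt{k+1}+2\sqrt{D_k}}{\sqrt{D_k}},\qquad w(T^{(0)})\le\sqrt{\frac{2\log(2p)}{L}}.
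\]
Both sets have $r(T)\le L^{-1/2}$. Thus $w(T)+r(T)\sqrt{10L}\le C$ for both. We use Lemma \ref{conc} with $u=10L$, at most $2p^3$ times in each part.

(a) The set $T^{(k)}$ and homogeneity give $|\sum\xi_id_i|\le C\sqrt{D_k}|d|_2$. Next use the set $\sqrt{nL}\,T^{(0)}$ and the functions $\xi_i\tilde\chi_i$, for each tuple of Lemma \ref{scales}. This gives $|\sum\xi_id_i|\le M(C\sqrt{nL}+2)$.

(b) Let $z=2^jb$ with $0\le j\le\lceil\log_2n\rceil$. Use the set $zT^{(k)}$ with the functions $\varphi_i$, and the set $zT^{(0)}$ with the functions $\varphi_i\circ\chi_i$. The sum is then at most $Cz$ in absolute value whenever $W_k\le z$. This proves the claim if $W_k\le nb$. Otherwise the trivial bound $2nb$ suffices.
\end{proof}

\begin{lemma}[Quadratic process]\label{quadratic}
Let $\chi_1,\dots,\chi_n$ be ramps, and let $\xi_i$ be independent and centred with $|\xi_i|\le1$. With probability at least $1-p^{-5}$, for all $\Delta\in\R^p$ and with $v_i:=|\chi_i(x_i\Delta)|$,
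\[
\Big|\sum_i\xi_iv_i^2\Big|\le C\sqrt{\ell L}\,\|\Delta\|_1\,|v|_2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one scale.} For $M=\|\Delta\|_1>0$ let $\tilde v_i:=|\tilde\chi_i(x_i\Delta/M)|$, with $\tilde\chi_i$ from Lemma \ref{scales}. Then $|\tilde v|_2\le|v|_2/M$ and
\[
\sum_i|v_i^2/M^2-\tilde v_i^2|\le\frac4n\sum_i v_i/M\le4|v|_2/M .
\]
It is therefore enough to prove, for one fixed tuple of ramps and with probability at least $1-p^{-8}$, that $|\sum\xi_iv_i^2|\le C\sqrt{\ell L}|v|_2$ for all $\|\Delta\|_1\le1$. For such $\Delta$ we have $0\le v_i\le1$.

\emph{Step 2: levels.} Put $J:=\lceil\ell\rceil$, $h_j:=2^{-j}$ and $\psi_j(t):=(t\wedge2h_j)^2-(t\wedge h_j)^2$ for $t\ge0$. Then
\[
v_i^2=(v_i\wedge h_J)^2+\sum_{j=1}^J\psi_j(v_i).
\]
Since $h_J\le\sqrt{L/n}$, the first terms add up to at most $h_J\sqrt n|v|_2\le\sqrt L|v|_2$. The function $\psi_j$ vanishes on $[0,h_j]$, is bounded by $3h_j^2$ and is $4h_j$-Lipschitz.

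\emph{Step 3: coding the level sets.} Write $\Delta$ as the mean of a probability measure $\mu$ on the $2p$ signed unit vectors $\mathbf e$. For a row vector $\theta$, let $\mu_\theta(\mathbf e)\propto\exp(\theta\mathbf e)$ and let $\Delta_\theta$ be the mean of $\mu_\theta$. Let $K(\theta)\ge0$ be the Kullback--Leibler divergence of $\mu$ from $\mu_\theta$, so that $K(0)\le\log(2p)$. Suppose that $\omega x_i(\Delta-\Delta_\theta)>\delta>0$ for some $i$ and some sign $\omega$. Then Hoeffding's lemma gives
\begin{align*}
K(\theta+\delta\omega x_i)-K(\theta)
&=-\delta\omega x_i\Delta+\log\sum_{\mathbf e}\mu_\theta(\mathbf e)\exp(\delta\omega x_i\mathbf e)\\
&\le-\delta\omega x_i(\Delta-\Delta_\theta)+\delta^2/2\le-\delta^2/2 .
\end{align*}

Start at $\theta=0$ and run through the stages $j=1,\dots,J$ without restarting. In stage $j$, make such updates with $\delta=h_j/4$ until $\max_i|x_i(\Delta-\Delta_\theta)|\le h_j/4$. If $N_j$ is the number of updates in stage $j$, then
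\begin{equation}\label{budget}
\sum_{j=1}^JN_jh_j^2\le32\log(2p).
\end{equation}
At the end of stage $j$ put $I_j:=\{i:|\chi_i(x_i\Delta_\theta)|>3h_j/4\}$. Since ramps are $1$-Lipschitz,
\begin{equation}\label{sandwich}
\{i:v_i>h_j\}\subset I_j\subset\{i:v_i>h_j/2\}.
\end{equation}

Let $\nu_t\in\mathbb N_0^{2n}$ count how often each pair $(i,\omega)$ is used in stage $t$, so that its entries add up to $N_t$. The \emph{code} $(\nu_1,\dots,\nu_j)$ determines $\theta$, and hence $I_j$. To every possible code of length $j$ attach the number
\[
u_j:=\sum_{t\le j}(12L+\ell N_t).
\]
As $e^{-\ell}=L/(en)\le1/2$, we have $\sum_{\nu_t}e^{-\ell N_t}=(1-e^{-\ell})^{-2n}\le e^{2L}$. Therefore
\begin{equation}\label{kraft}
\sum_{j\ge1}\ \sum_{\text{codes of length }j}2e^{-u_j}\le2\sum_{j\ge1}p^{-10j}\le p^{-8}.
\end{equation}

\emph{Step 4: summation.} For each code, apply Lemma \ref{conc} with $u=u_j$ to the functions $t\mapsto\xi_it$ and the set
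\[
T=\Big\{\big(\psi_j(|\chi_i(x_i\Delta')|)\,\ind\{i\in I_j\}\big)_{i\le n}:\|\Delta'\|_1\le1\Big\}.
\]
Here $r(T)\le3h_j^2\sqrt{|I_j|}$. The Sudakov--Fernique inequality gives $w(T)\le4h_j\sqrt{2|I_j|\log(2p)}$. By \eqref{kraft}, all the resulting bounds hold together with probability at least $1-p^{-8}$.

On this event, take any $\|\Delta\|_1\le1$ and use its own codes. By \eqref{sandwich}, $\psi_j(v_i)=0$ for $i\notin I_j$. Hence
\begin{align*}
\sum_{j=1}^J\Big|\sum_i\xi_i\psi_j(v_i)\Big|
&\le C\sum_{j=1}^Jh_j\sqrt{|I_j|}\,\sqrt{L+h_j^2u_j}\\
&\le C\Big(\sum_jh_j^2|I_j|\Big)^{1/2}\Big(JL+\sum_jh_j^2u_j\Big)^{1/2}.
\end{align*}
Finally, \eqref{sandwich} and \eqref{budget} give
\[
\sum_jh_j^2|I_j|\le\sum_i\sum_{j:\,h_j<2v_i}h_j^2\le\frac{16}3|v|_2^2,\qquad
\sum_jh_j^2u_j\le\frac43\sum_th_t^2(12L+\ell N_t)\le C\ell L .
\]
Since $J\le2\ell$, the lemma follows.
\end{proof}

\begin{lemma}[From sample to population]\label{ghost}
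Let $Z_1,\dots,Z_n$ be i.i.d., and let $(F_t)$ be a family of functions with $0\le F_t\le B_t$, where the $B_t$ are constants. Put $\Sigma_t:=\sum_iF_t(Z_i)$. Suppose that for almost every sample, with probability at least $1-\delta$ over independent random signs $\omega_i$,
\[
\Big|\sum_i\omega_iF_t(Z_i)\Big|\le\Sigma_t/2+B_t\quad\text{for all }t.
\]
Then with probability at least $1-4\delta$ we have $n\E F_t\le6\Sigma_t+8B_t$ for all $t$.
\end{lemma}

\begin{proof}
Take an independent copy $(Z_i')$ of the sample, with sums $\Sigma_t'$. With probability at least $1-2\delta$,
\[
\sum_i\omega_i\big(F_t(Z_i')-F_t(Z_i)\big)\le(\Sigma_t+\Sigma_t')/2+2B_t\quad\text{for all }t.
\]
Exchanging $Z_i$ and $Z_i'$ changes neither the joint law nor the right-hand side, so we may set all $\omega_i=1$. Thus, with probability at least $1-2\delta$, $\Sigma_t'\le3\Sigma_t+4B_t$ for all $t$.

Now fix a first sample for which $n\E F_t>6\Sigma_t+8B_t$ for some $t$. By Chebyshev's inequality, $P(\Sigma_t'<n\E F_t/2)\le4B_t/(n\E F_t)\le1/2$. So $\Sigma'_t>3\Sigma_t+4B_t$ with conditional probability at least $1/2$. Such first samples therefore have probability at most $4\delta$.
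\end{proof}

\begin{lemma}[Basic inequality]\label{basic}
Assume Conditions \ref{Cdesign} and \ref{Cerror}. There are numerical constants $A$ and $C_*$ such that, with probability at least $1-1/p$:
\begin{enumerate}
\item[(i)] $\beta^0\in\cA_k$ for all $k\ge s$;
\item[(ii)] $n\|f_\beta-f_0\|^2\le C_*(|d|_2^2+H)$ for all $\beta$;
\item[(iii)] for all $k\ge s$ and all $\beta\in\cA_k$,
\[
|d|_2^2+n\|f_\beta-f_0\|^2+n\bs\,\cE(f_\beta)\le C_*\big(U_k+H/q^2\big).
\]
\end{enumerate}
In the bounded case the term $H/q^2$ can be omitted in (iii).
\end{lemma}

\begin{proof}
\emph{Step 1: the signs.} Let $F_i$ be the distribution function of $\varepsilon_i$ given $(x_i,c_i)$. On an enlarged probability space, draw $(1+V_i)/2$ uniformly from $[F_i(\varepsilon_i-),F_i(\varepsilon_i)]$, independently for each $i$. Given the pairs $(x_i,c_i)$, the $V_i$ are then independent and uniform on $[-1,1]$. Put $\xi_i:=\sign V_i$. Condition \ref{Cerror} implies $\xi_i\varepsilon_i\ge0$ and $|V_i|\ge q\min(|\varepsilon_i|/\sigma,1)$.

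The residual $r_i:=y_i-f_0(x_i,c_i)$ lies between $0$ and $\varepsilon_i$, whether or not $y_i$ is censored. Hence
\begin{equation}\label{resid}
\xi_ir_i=|r_i|,\qquad\text{and}\qquad|r_i|\le\bs|V_i|<\sigma\ \text{ if }|V_i|<q .
\end{equation}
For $d_i\ne0$, the definition of the votes now gives
\begin{align}
\zeta_i(\beta^0,\beta)&\le\xi_i\sign d_i,\label{null}\\
\zeta_i(\beta,\beta^0)&=-\xi_i\sign d_i+2\kappa_i,\qquad\kappa_i:=\ind\{\xi_id_i>0,\ |r_i|<|d_i|\}.\label{alt}
\end{align}

Define
\[
\rho_i(u):=(|u|-|r_i|)_+\ind\{\xi_iu>0\},\qquad\varphi_i:=\rho_i\wedge\bs .
\]
Both functions are $1$-Lipschitz and vanish at zero. We have $|r_i-u|-|r_i|=-\xi_iu+2\rho_i(u)$, which is the identity of \cite{Knight}. Moreover $\rho_i(u)\le\varphi_i(u)+(|u|-\bs)_+\le\varphi_i(u)+u^2/(4\bs)$. Since $\E\xi_id_i=0$,
\begin{equation}\label{risk}
0\le\cE(f_\beta)\le2\,\E\varphi_1(d_1)+\|f_\beta-f_0\|^2/(2\bs).
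\end{equation}
By \eqref{resid}, $\varphi_i(u)\ge\big((|u|\wedge\sigma)-\bs|V_i|\big)_+\ind\{V_iu>0\}$. Integrating over $V_i$ gives
\begin{equation}\label{margin}
\E[\varphi_i(u)\mid x_i,c_i]\ge(u^2\wedge\sigma^2)/(4\bs).
\end{equation}

\emph{Step 2: the true parameter is accepted.} Condition on the pairs $(x_i,c_i)$. Apply Lemma \ref{linear}(a), and apply Lemma \ref{quadratic} to $v_i=(d_i)_+$ and to $v_i=(-d_i)_+$. For all $k$ and all $\beta$ with $s_\beta\le k$ we obtain
\begin{equation}\label{noise}
\Big|\sum_i\xi_id_i\Big|\le CW_k,\qquad\Big|\sum_i\xi_id_i|d_i|\Big|\le C\sqrt H\,|d|_2 .
\end{equation}
Let $A$ be the constant in \eqref{noise}. Then \eqref{null} proves (i).

\emph{Step 3: the error on the sample.} Let $k\ge s$ and $\beta\in\cA_k$. Take $\gamma=\beta^0$ in \eqref{test1} and \eqref{test2}. By \eqref{alt} and \eqref{noise},
\begin{equation}\label{power}
\sum_i\varphi_i(d_i)\le\sum_i\kappa_i|d_i|\le CW_k,\qquad\sum_i\kappa_id_i^2\le C\sqrt H\,|d|_2 .
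\end{equation}
The first bound, Lemma \ref{linear}(b) and \eqref{margin} yield
\begin{equation}\label{small}
\sum_i(d_i^2\wedge\sigma^2)\le C\bs(W_k+\bs).
\end{equation}

For the large values of $d_i$, let $b_i^\pm:=\ind\{0<\pm V_i<q\}$. These variables have mean $q/2$. By \eqref{resid},
\[
\kappa_id_i^2\ge b_i^+(d_i-\sigma)_+^2+b_i^-(-d_i-\sigma)_+^2 .
\]
Apply Lemma \ref{quadratic} to the variables $b_i^\pm-q/2$ and to $v_i=(\pm d_i-\sigma)_+$. Together with \eqref{power} this gives
\begin{equation}\label{large}
\frac q2\sum_i(|d_i|-\sigma)_+^2\le C\sqrt H\,|d|_2 .
\end{equation}
Since $d_i^2\le2(d_i^2\wedge\sigma^2)+2(|d_i|-\sigma)_+^2$, we get from \eqref{power}, \eqref{small} and \eqref{large} that
\[
|d|_2^2+\bs\sum_i\varphi_i(d_i)\le C\bs(W_k+\bs)+Cq^{-1}\sqrt H\,|d|_2 .
\]
By \eqref{young}, the right-hand side is at most $|d|_2^2/2+C(U_k+H/q^2)$. Hence
\begin{equation}\label{sample}
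|d|_2^2+\bs\sum_i\varphi_i(d_i)\le C(U_k+H/q^2).
\end{equation}
In the bounded case the left-hand side of \eqref{large} is zero, and $H/q^2$ does not appear.

\emph{Step 4: the error in the population.} Now fix $Z_i=(x_i,c_i,\varepsilon_i,V_i)$ and take new random signs $\omega_i$. By Lemma \ref{quadratic}, for all $\beta$,
\[
\Big|\sum_i\omega_id_i^2\Big|\le|d|_2^2/4+CH .
\]
Since $d_i^2\le M^2\le H$, Lemma \ref{ghost} proves (ii). By Lemma \ref{linear}(b) and \eqref{young}, whenever $s_\beta\le k$,
\[
\bs\Big|\sum_i\omega_i\varphi_i(d_i)\Big|\le|d|_2^2/4+CU_k .
\]
So Lemma \ref{ghost} also applies with $t=(\beta,k)$, $F_t(Z_i)=d_i^2+\bs\varphi_i(d_i)$ and $B_t=C(U_k+H)$. Combined with \eqref{sample} and \eqref{risk}, it proves (iii).

In the bounded case, apply Lemma \ref{linear}(b) to the functions $u\mapsto\omega_i(u^2\wedge\bs^2)/(2\bs)$. This gives $|\sum\omega_id_i^2|\le|d|_2^2/4+CU_k$ for $\beta\in\cB$ with $s_\beta\le k$. Also $F_t\le2\bs^2$, so we may take $B_t=CU_k$.

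The exceptional events have total probability at most $6p^{-5}$ in Steps 2 and 3, and at most $20p^{-5}$ in Step 4. As $p\ge3$, their sum is less than $1/p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $m:=n/L$ and $\Gamma':=\Gamma/q^2\ge1$, and let $C_0\ge1$. The function $m/\log(em)$ increases for $m\ge1$, and
\[
\log\big(eC_0\Gamma'\log(e\Gamma')\big)\le(2+\log C_0)\log(e\Gamma').
\]
So \eqref{size} implies $\ell L\Gamma'\le\alpha n$, where $\alpha:=(2+\log C_0)/C_0$. By Condition \ref{Cgamma},
\begin{equation}\label{absorb}
H/q^2\le\alpha\,n\|f_\beta-f_0\|^2\qquad\text{for }\beta\in\cB\text{ with }\|\beta\|_1\le\|\beta^0\|_1 .
\end{equation}
Choose $C_0$ so large that $\alpha C_*\le1/2$.

We work on the event of Lemma \ref{basic} and take $\beta=\hat\beta_k$. By (i), $\beta\in\cA_k$ and $\|\beta\|_1\le\|\beta^0\|_1$. By (iii) and \eqref{absorb},
\[
\tfrac12n\|f_\beta-f_0\|^2+n\bs\,\cE(f_\beta)\le C_*U_k .
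\]
In the bounded case this follows from (iii) alone. On the one hand, $U_k\le2\bs^2D_k$. On the other hand, Condition \ref{Cgamma} gives $M\le\sqrt\Gamma\|f_\beta-f_0\|$, so that
\[
C_*U_k\le C_*\bs\sqrt{nL\Gamma}\,\|f_\beta-f_0\|+C_*\bs^2\le\tfrac14n\|f_\beta-f_0\|^2+C\bs^2\Gamma L .
\]
These two bounds prove \eqref{pred}. Using $M\le\sqrt\Gamma\|f_\beta-f_0\|$ once more gives \eqref{est}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Put $A':=2C_*$, and choose $C_0$ so large that also $\alpha C_*\le1/(A'+1)$. We work on the event of Lemma \ref{basic}. By \eqref{absorb} and (ii), every $\beta\in\cB$ with $\|\beta\|_1\le\|\beta^0\|_1$ satisfies $(A'+1)H/q^2\le|d|_2^2+H$. Thus $\beta^0$ is stable. It lies in $\cA_s$, so $\tilde\beta$ is stable and lies in $\cA_s$ too.

Of the two stable points $\tilde\beta$ and $\beta^0$, take one with the larger $l_1$-norm and apply the definition of stability with the other as $\gamma$. For $\beta=\tilde\beta$, this and (iii) give
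\[
2C_*H/q^2\le|d|_2^2\le C_*(U_s+H/q^2).
\]
Hence $H/q^2\le U_s\le2\bs^2D_s$. Inserting this into (iii) completes the proof.
\end{proof}

\section{Lower bounds}\label{Sec_Lower}

\subsection{Designs and settings}

Both parts of Theorem \ref{lower} use the same scheme. Let $z$ be a random vector in $\{-1,1\}^p$ with $\E z^Tz=I$. Let $\beta^1,\dots,\beta^N$, with $N\ge16$, be non-negative $s$-sparse vectors with a common $l_1$-norm $R$, and let $c^*\ge R$. The following choices are made independently.
\begin{itemize}
\item[-] With probability $\phi_0^2$ we set $x=\pm z$, and otherwise $x=\pm(1,\dots,1)$. The sign is uniform.
\item[-] With probability $2C_2$ we set $c=-c^*$, and otherwise $c=c^*$.
\item[-] The error $\varepsilon$ has a smooth symmetric density, specified below.
\end{itemize}
Then $\E(x\Delta)^2\ge\phi_0^2\|\Delta\|_2^2$, which gives the compatibility condition. If $\beta^0$ is one of the $\beta^j$ and $c=-c^*$, then $|f_\beta-f_0|\ge(x\Delta)_+$ for every $\beta\in\R^p$. Since $x$ is symmetric, the censoring condition holds with constant $C_2$. For a symmetric error, Condition \ref{Cerror} says that $P(|\varepsilon|<u)\ge u/\bs$ for $0<u\le\sigma$.

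\begin{proof}[Proof of Theorem \ref{lower}]
Call an observation \emph{informative} if $x$ was drawn from $\pm z$ and $c=-c^*$. This has probability $\vartheta:=2C_2\phi_0^2$. Choose $c^*$ so large that $R+\max_i|\varepsilon_i|<c^*$ with probability at least $7/8$. On this event the data agree with those of an ideal experiment, in which $y=c^*$ if $c=c^*$ and $y=x\beta^0+\varepsilon$ otherwise.

In the ideal experiment only informative observations depend on $j$. As a reference law, let their response be $\varepsilon$ alone. Suppose that the Kullback--Leibler divergence of each hypothesis from this reference is at most $(\log N)/8$. By Fano's inequality, every test then errs with average probability at least $1-1/8-\log2/\log N\ge5/8$. In the actual experiment it errs with average probability at least $1/2$. Consequently, if the losses of any estimate under two distinct hypotheses add up to at least $2\delta$, then under some hypothesis the loss is at least $\delta$ with probability at least $1/2$.

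Let $\Delta=\beta^j-\beta^{j'}$, and let $\cE_j$ be the excess risk under hypothesis $j$. The function $\Psi(t):=\int_0^{|t|}P(|\varepsilon|<u)\,du$ is even and convex. At an informative point, the conditional excess risk of a value $t\ge c$ equals $\Psi(t-x\beta^j)$. At the other points it is non-negative. Hence, for every $\beta$,
\begin{equation}\label{sep}
\cE_j(f_\beta)+\cE_{j'}(f_\beta)\ge2\vartheta\,\E\Psi(z\Delta/2),\qquad
\|f_{\beta^j}-f_{\beta^{j'}}\|^2=\vartheta\|\Delta\|_2^2 .
\end{equation}

(a) Let $z$ be uniform on $\{-1,1\}^p$ and let $\varepsilon\sim N(0,\bs^2/4)$. Condition \ref{Cerror} holds because $\sigma\le\bs/2$. Form $s$ disjoint blocks of $Q=\lfloor p/s\rfloor$ coordinates. Consider the vectors with one entry equal to $a$ in each block and zeros elsewhere. A maximal family whose members differ pairwise in at least $s/2$ blocks has size
\[
N\ge\frac{Q^s}{2^sQ^{s/2}}=(Q/4)^{s/2}\ge16 .
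\]
Thus $D_s/C\le\log N\le D_s$. The divergence from the reference is at most $2n\vartheta sa^2/\bs^2$, so we take
\[
a^2:=\frac{\bs^2\log N}{16\,n\vartheta s}.
\]
Distinct members satisfy $\|\Delta\|_1\ge sa$ and $\|\Delta\|_2^2\ge sa^2$. With \eqref{sep} and the triangle inequality, this proves the second and third claims.

By the Paley--Zygmund inequality, $(z\Delta)^2\ge sa^2/2$ with probability at least $1/12$. The assumption on $n$ gives $sa^2\le\bs^2$, and $\Psi(t)\ge t^2/(4\bs)$ for $|t|\le\bs$. So the first bound in \eqref{sep} is at least $\vartheta sa^2/(C\bs)\ge\bs D_s/(Cn)$. This proves the first claim.

(b) Let $r=\lfloor\log_2s\rfloor\ge1$ and $b=\lfloor\log_2p\rfloor\ge r+10$. Index the first $2^b$ coordinates by $u\in\mathbb F_2^b$. Put $z_u=(-1)^{\langle u,w\rangle}$, where $w$ is uniform on $\mathbb F_2^b$, and let the other coordinates be independent random signs. For each $r$-dimensional subspace $F\subset\mathbb F_2^b$ define
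\[
\beta^F:=R\,2^{-r}\ind_F,\qquad\text{so that}\qquad z\beta^F=R\,\ind\{w\in F^\perp\}.
\]
Counting graphs of linear maps shows that $N\ge2^{r(b-r)}$. Hence $\log N\ge\log s\,\log(p/s)/C$.

Let $\varepsilon=RY+\sigma G/2$, where $G$ is standard normal and $Y$ is an independent integer variable with $P(Y=j)\propto e^{-4q|j|}$. Then $P(Y=0)=\tanh(2q)\ge1.5\,q$. Also $P(|G|<2u/\sigma)\ge0.95\,u/\sigma$ for $0<u\le\sigma$. So Condition \ref{Cerror} holds for every $R$.

The divergence of $\varepsilon\pm R$ from $\varepsilon$ is at most that of $Y\pm1$ from $Y$, which equals
\[
4q\,\E\big(|Y+1|-|Y|\big)=4q\,P(Y=0)\le8q^2 .
\]
An observation is shifted with probability $\vartheta2^{-r}\le2\vartheta/s$. The divergence from the reference is therefore at most $16n\vartheta q^2/s$. For small $\eta$ this is at most $(\log N)/8$, whatever the value of $R$.

Two distinct subspaces of equal dimension share at most half of their points. So $\|\Delta\|_1\ge R$, and $|z\Delta|=R$ with probability at least $2^{-r}$. Moreover $\Psi(R/2)\ge q(R/2-\sigma)$. By \eqref{sep}, all three separations tend to infinity as $R\to\infty$.
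\end{proof}

\begin{remark}[The penalised Powell estimator]
Take the design of part (b) with $C_2=1/2$ and $\phi_0=1$, but with standard normal errors, and let $0\in\cB$. Comparing $\hat\beta^{CL}$ with $\beta=0$ gives $\lambda\|\hat\beta^{CL}\|_1\le n^{-1}\sum_i|y_i|$. The right-hand side has mean at most $2R/s+1$. If $n\le s^2\log p$, the penalty prescribed by \cite{MvdG} satisfies $\lambda\ge16\sqrt{2\log(2p)/n}\ge16/s$. By Markov's inequality, $\|\hat\beta^{CL}\|_1\le R/4+s/8$ with probability at least $1/2$, whereas $\|\beta^0\|_1=R$ is arbitrary. So the dependence on $K_0$ in \eqref{old} cannot be removed by a better analysis of the same estimator.
\end{remark}

\subsection{Conclusion}

For bounded designs with $p\ge n$, the results can be summed up in three points.
\begin{itemize}
\item[-] Once \eqref{size} holds, the minimax excess risk does not depend on the amount of censoring, on the compatibility constant or on the size of the coefficients.
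\item[-] In the $l_1$-error, censoring and collinearity reduce the sample size from $n$ to $nC_2\phi_0^2$. The bound \eqref{old} corresponds to a reduction to $n(C_2\phi_0^2)^2$.
\item[-] For fixed constants and $\log(p/s)\asymp\log p$, a sample size of order $s\log s\log p$ is necessary and sufficient for error bounds that are uniform in $\beta^0$ and in the error laws allowed by Condition \ref{Cerror}.
\end{itemize}

\end{document}
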